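# Optimal Stopping under Accurate Partial Observation: The Exact First-Order Cost of the Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, the value lost in a finite-horizon optimal stopping problem when the state is a nondegenerate diffusion observed with a small error. Suppose that the filter covariance is asymptotic to $\varepsilon P$. Under cone and growth conditions on the full-information value function, and moment and small-increment conditions on the estimate, the loss is $c^*\varepsilon+o(\varepsilon)$. The constant $c^*$ is an expectation over the full-information exercise boundary, so it can be computed without filtering. Inserting the point estimate into the full-information rule is optimal to the same order.

We verify every condition for the American put with exponential Ornstein–Uhlenbeck volatility, driven independently of the price noise, when the price is sampled every $\Delta$ time units and immediate exercise is not optimal. Hidden volatility then costs $c^*\sqrt\Delta+o(\sqrt\Delta)$, with $c^*>0$. Near-value iteration, the fast informed bound and QMDP all miss this entire term, and subtracting it gives a filter-free price with error $o(\sqrt\Delta)$.

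## I. Introduction

In optimal stopping under partial observation (OSPO), a decision maker chooses when to stop a process that she can only estimate. A standard example is the exercise of an American option whose volatility is not observed. The problem becomes fully observed once the state is replaced by its conditional law, the belief, but the belief is usually infinite dimensional. Numerical methods therefore combine dynamic programming with an approximate filter, based on quantization [13] or on particles [9, 15]. General simulation schemes such as [2] also need the filter, because they sample the future given the observed past.

Zhou [18] sought to compute the value offline without filtering. Her near-value iteration (NVI) updates one function of the state and the observation per step. Its output lies between two bounds of Hauskrecht [6], but the sign and size of its error were left undetermined. Behind this lies a more basic question: how much is lost by not seeing the state, and can this amount be found from the fully observed problem?

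In this paper we answer the question when observations are accurate. Under the assumptions of Section II, a filter covariance $\varepsilon P$ costs as much, to first order, as delaying exercise by
$$\varepsilon\,\frac{n^\top Pn}{n^\top an},$$
where $a$ is the diffusion matrix and $n$ is the normal to the exercise boundary at the exercise point. No policy, however it uses the belief, loses less to first order, and the plug-in rule loses no more. For the stochastic volatility model of [18], we prove all the assumptions. This gives the sign and the leading term of the error of NVI as the sampling interval shrinks, together with a correction. It also shows that a moving average of squared returns can replace the filter online. The results are asymptotic, and we give no rate for the remainders.

The closest result known to us is that of Olofsson [12], who used linear filtering to prove convergence to the full-information value in a Brownian switching problem. For hidden volatility, the two values have been compared numerically [13, 15]. Dupuis and Wang [3] found the cost of discrete exercise for a fully observed scalar problem, and Øksendal [11] treated exact but delayed observation. We know of no earlier identification of the leading term for stopping with a nonlinear filter. The difficulty is that the whole loss arises within a time of order $\varepsilon$ of the exercise time, where the Hessian of the value function is discontinuous.

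Several tools are borrowed. Nondegeneracy, blow-up and the comparison of derivatives come from the theory of the obstacle problem [1]. Almost sure regularity of the first contact point is proved in one space dimension in [16], by a different method. The volatility estimator and its $\Delta^{1/4}$ accuracy go back to Nelson and Foster [4, 10]. Obtaining conditional moments by integration by parts follows Picard [14].

## II. Optimal Stopping under Partial Observation

Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, which may also carry observation noise. The state solves the nonexplosive equation
$$dZ_t=b(t,Z_t)\,dt+\sigma(t,Z_t)\,dW_t,\qquad Z_0=z_0 .$$
Some of its coordinates may be observed exactly. Put $a=\sigma\sigma^\top$ and $\mathcal L=\partial_t+b\cdot\nabla+\frac12\operatorname{tr}(aD^2)$. A stopping time $\tau\le T$ earns
$$J(\tau)=E\Big[-\int_0^\tau H(t,Z_t)\,dt+G(Z_T)1_{\{\tau=T\}}\Big].\tag{1}$$
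By Dynkin's formula, a smooth exercise reward $g$ with a terminal supplement $G$ takes this form, up to the constant $g(0,z_0)$, with $H=-\mathcal Lg$.

Let $U(t,z)\ge0$ be the full-information value of (1) started at $(t,z)$, and let $V=U(0,z_0)$. Define
$$\mathcal S=\{t<T,\ U=0\},\qquad \mathcal C=\{t<T,\ U>0\},\qquad \Gamma=\mathcal S\cap\overline{\mathcal C}.$$
Let $\tau^*$ be the first entry time of $(t,Z_t)$ into $\mathcal S$, or $T$ if there is none. Write $Z^*=Z_{\tau^*}$ and $\mathcal A=\{\tau^*<T\}$.

**Assumption 1.**

(a) The functions $b,\sigma,H$ are smooth, and $H$ is bounded, and positive on $\mathcal S$. Also $G\ge0$, $EG(Z_T)<\infty$, $V>0$, and $U$ is finite and continuous on $[0,T]\times\mathbb R^d$. There is a function $\Xi(z)\ge1$, with $\log\Xi$ Lipschitz, such that
$$|b|+|\sigma|^2+|\sigma^{-1}|^2+|\partial_t\sigma|+|\nabla\sigma|\le\Xi$$
and $\Xi^*=\sup_t\Xi(Z_t)$ has all moments.

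(b) There is $\alpha\in(0,1)$ with the following property. Each point of $\Gamma$ has vectors $m,v$, with $|m|=1$ and $|v|\le1/\alpha$, such that within distance $\alpha$ of that point $U$ is nonincreasing along $(1,v)$ and along $(0,w)$ for all $|w-m|\le\alpha$.

Part (b) holds if $U$ is nonincreasing in time and monotone in each coordinate. It does not require a differentiable boundary.

We use the following standard facts about the obstacle problem [5, 8]. The gradient $\nabla U$ is continuous, and $\partial_tU$ and $D^2U$ are locally bounded, on $(0,T)\times\mathbb R^d$. In $\mathcal C$, the function $U$ is smooth and $\mathcal LU=H$. Finally, $U(t,Z_t)-\int_0^tH1_{\mathcal C}\,ds$ is a martingale. The last fact gives, for every stopping time,
$$V-J(\tau)=E\,\mathrm{Reg}(\tau),\qquad \mathrm{Reg}(\tau)\triangleq U(\tau,Z_\tau)1_{\{\tau<T\}}+\int_0^\tau (H1_{\mathcal S})(t,Z_t)\,dt .\tag{2}$$

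The observations are indexed by $\varepsilon\downarrow0$. Decisions are made at the dates $t_k=k\Delta$, where $T/\Delta$ is an integer and $\Delta/\varepsilon\to0$. The information at $t_k$ is a $\sigma$-algebra $\mathcal G_k\subset\mathcal F_{t_k}$, increasing in $k$. A grid-valued stopping time of this filtration is called *admissible*, and $V^\varepsilon$ is the supremum of $J$ over admissible times. Let $\hat Z_k$ be a $\mathcal G_k$-measurable estimate, with scaled error
$$e_t=(Z_t-\hat Z_k)/\sqrt\varepsilon,\qquad t_k\le t<t_{k+1}.$$

**Assumption 2.** In the following conditions, maxima are over $t_k<T$.

(a) For each $p$, the variable $\mathcal M_p=\max_kE[\sup_{t_k\le t<t_{k+1}}|e_t|^p\mid\mathcal G_k]$ is bounded in every $L^q$, $q<\infty$, uniformly in $\varepsilon$.

(b) There is a continuous positive semidefinite matrix function $P$ such that, for each $\eta>0$,
$$\max_{t_k\ge\eta}\Big(\big|E[e_{t_k}\mid\mathcal G_k]\big|+\big|E[e_{t_k}e_{t_k}^\top\mid\mathcal G_k]-P(t_k,\hat Z_k)\big|\Big)\to0\quad\text{in probability}.$$

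(c) $\max_k|\hat Z_{k+1}-\hat Z_k|/\sqrt\varepsilon\to0$ in probability.

**Assumption 3.** There are $q>1$ and a random variable $\Lambda\in L^q$, independent of $\varepsilon$, such that $U(t_k,Z_{t_k})\le\Lambda|Z_{t_k}-\hat Z_k|^2$ whenever $(t_k,\hat Z_k)\in\mathcal S$.

Assumption 2 does not require a Gaussian or finite-dimensional filter. Assumption 3 is automatic when $D^2U$ is bounded.

## III. Characterization of the Value

We first describe $U$ near the exercise point. The proofs of all three theorems are in the Appendix.

**Theorem 1.** *Under Assumption 1, there is an $\mathcal F_{\tau^*}$-measurable vector $\nu$, equal to zero off $\mathcal A$, such that almost surely on $\mathcal A$,*
$$\lim_{t\uparrow\tau^*}D^2U(t,Z_t)=2\nu\nu^\top,\qquad \nu^\top a(\tau^*,Z^*)\nu=H(\tau^*,Z^*).$$
*Moreover, for every $L$, in probability on $\mathcal A$,*
$$\sup_{|s|,|w|\le L}\Big|\varepsilon^{-1}U(\tau^*+\varepsilon s,\,Z^*+\sqrt\varepsilon\,w)-(\nu\cdot w)_+^2\Big|\to0 .\tag{3}$$

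Thus $n=\nu/|\nu|$ plays the role of the normal. The *plug-in rule* $\hat\tau$ stops at the first $t_k$ with $(t_k,\hat Z_k)\in\mathcal S$, and at $T$ if there is none.

**Theorem 2.** *Under Assumptions 1–3,*
$$V^\varepsilon=V-c^*\varepsilon+o(\varepsilon),\qquad J(\hat\tau)=V^\varepsilon-o(\varepsilon),$$
*where*
$$c^*=E\big[\nu^\top P\nu\big]=E\Big[H\,\frac{n^\top Pn}{n^\top an};\ \mathcal A\Big]<\infty ,\tag{4}$$
*and $H,P,a$ are evaluated at $(\tau^*,Z^*)$.*

The idea of the proof is as follows. Let $x=\nu\cdot(Z_\tau-Z^*)$. By (3), stopping early costs about $x_+^2$. Stopping late costs the time spent in $\mathcal S$, weighted by $H$, and Itô's formula shows that its mean is about $Ex_-^2$. The two costs in (2) therefore add up to $Ex^2$. This is at least the mean conditional variance of $x$, with equality if one stops when the estimate reaches the boundary.

For example, let $Z$ be a standard Brownian motion observed through $dO_t=Z_t\,dt+\varepsilon\,dB_t$, with $B$ an independent Brownian motion and $\Delta=\varepsilon^2$. The Kalman–Bucy covariance is $\varepsilon\tanh(t/\varepsilon)$ times the identity. Hence $P=a$ and $c^*=E[H;\mathcal A]$, which is the cost of a pure delay.

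## IV. Corrected Near-Value Iteration

For exercise rewards $g_k$, the recursion of [18] is
$$\widetilde\alpha_k^1=g_k,\qquad \widetilde\alpha^2_k(z)=\max_{l=1,2}E\big[\widetilde\alpha^l_{k+1}(Z_{t_{k+1}})\mid Z_{t_k}=z\big].$$
This is the dynamic program of someone who sees the whole state but must make each decision one step in advance. More generally, let $V_j$ be the value over grid-valued times satisfying $\{\tau\le t_k\}\in\mathcal F_{t_{(k-j)_+}}$ for all $k$. Then NVI returns $V_1$ and QMDP returns $V_0$. The fast informed bound lies between them.

**Proposition 1.** *Under Assumption 1(a), $V-(j+1)\Delta\sup|H|\le V_j\le V$.*

*Proof.* Round $\tau^*$ up to the grid, add $j\Delta$, and truncate at $T$. This time is allowed for $V_j$. It exceeds $\tau^*$ by at most $(j+1)\Delta$, and $G\ge0$. The upper bound is immediate. ∎

NVI therefore agrees with $V$ up to $o(\varepsilon)$, and Theorem 2 identifies what it omits.

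**Algorithm 1. Corrected NVI**

- *Near-value iteration:* compute $V_1$.
- *Correction:* simulate $Z$ up to $\tau^*$, and compute $c^*$ as the mean of $\frac12\operatorname{tr}(PD^2U)(\tau^*-)\,1_{\mathcal A}$.
- *Approximate value:* return $V_1-c^*\varepsilon$.
- *Online run:* use $\hat\tau$.

**Corollary 1.** *Under Assumptions 1–3, and with its steps performed exactly, Algorithm 1 returns $V^\varepsilon+o(\varepsilon)$, whereas NVI returns $V^\varepsilon+c^*\varepsilon+o(\varepsilon)$.*

Given $P$, the offline steps involve only the fully observed problem. Any consistent approximation of $c^*$ preserves the $o(\varepsilon)$ error.

## V. Application: American Option Pricing under Stochastic Volatility

We take the diffusion model of [18], with log-price $Y$ and hidden log-volatility $X$:
$$dY_t=\big(r-\tfrac12e^{2X_t}\big)dt+e^{X_t}dW_t,\qquad dX_t=\lambda(\theta-X_t)\,dt+\gamma\,d\widetilde W_t .\tag{5}$$
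Here $W$ and $\widetilde W$ are independent scalar Brownian motions, $r,\gamma>0$, $\lambda\ge0$, and $(Y_0,X_0)$ is known. We sample (5) exactly, without an Euler approximation.

Let $\Pi$ be the price of the American put with strike $K$ and maturity $T$ under continuous full observation. Let $\Pi^\Delta$ be its price when the holder sees only $Y_{t_0},Y_{t_1},\dots$ and exercises on those dates. In the notation of Section II,
$$Z=(Y,X),\qquad H=rKe^{-rt},\qquad G=e^{-rT}(e^y-K)_+,\qquad \varepsilon=\sqrt\Delta .$$
With $\beta=\gamma\sqrt{2/\Delta}$ and $R_k=Y_{t_k}-Y_{t_{k-1}}-r\Delta$, define
$$\hat v_0=e^{2X_0},\qquad \hat v_k=e^{-\beta\Delta}\hat v_{k-1}+(1-e^{-\beta\Delta})\frac{R_k^2}{\Delta},\qquad \hat X_k=\tfrac12\log\hat v_k .\tag{6}$$

**Theorem 3.** *In model (5), suppose that immediate exercise is not optimal under full information, as is the case when $e^{Y_0}\ge K$. Then, as $\Delta\to0$,*
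$$\Pi^\Delta=\Pi-c^*\sqrt\Delta+o(\sqrt\Delta),$$
*where, with $\nu=(\nu_y,\nu_x)$ from Theorem 1,*
$$c^*=\frac{rK}{\sqrt2\,\gamma}\;E\Big[e^{-r\tau^*}\frac{\gamma^2\nu_x^2}{e^{2X_{\tau^*}}\nu_y^2+\gamma^2\nu_x^2};\ \tau^*<T\Big]\in\Big(0,\frac{rK}{\sqrt2\,\gamma}\Big).$$
*Exercising at the first date with $(t_k,Y_{t_k},\hat X_k)\in\mathcal S$, and otherwise holding to maturity, earns $\Pi^\Delta-o(\sqrt\Delta)$.*

The loss is the interest on the strike over the memory $1/\beta$ of the estimator. It is weighted by the share of the variance normal to the boundary that comes from the volatility.

**Corollary 2.** *In the setting of Theorem 3, NVI, the fast informed bound and QMDP each exceed $\Pi^\Delta$ by $(c^*+o(1))\sqrt\Delta$. So does every nonanticipative information relaxation that reveals the state with a delay of $o(\Delta^{-1/2})$ steps. Corrected NVI has error $o(\sqrt\Delta)$.*

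This follows from Proposition 1. It covers, in particular, the two-step-delay bound of [7].

The expansion can be expected to be informative only when $1/\beta$ is short compared with $T$. For the parameters tabulated in [18], $1/\beta$ is about 2.2 years, so we draw no conclusion about that table.

## VI. Conclusion

Under Assumptions 1–3, the first-order cost of partial observation is a boundary term of the fully observed problem. It can be computed without filtering, and a point estimate suffices to attain it. For the put in model (5), the assumptions are theorems, and the cost has exact order $\sqrt\Delta$ unless exercise is immediate. Correlation between price and volatility, and a rate for the remainder, are not treated here.

## VII. Appendix

The constants $C,c>0$ may change from line to line, and $o_P(1)$ denotes convergence to zero in probability.

### VII-A Proof for Theorem 1

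Fix a compact set $\mathcal K\subset\Gamma\cap\{t>0\}$. Such sets contain $(\tau^*,Z^*)$ with probability arbitrarily close to $\mathbb P(\mathcal A)$, so it suffices to argue when $(\tau^*,Z^*)\in\mathcal K$. "Near $\mathcal K$" means in a small fixed neighborhood. There $H\ge c$, and finitely many pairs $(m,v)$ suffice in Assumption 1(b).

*Nondegeneracy.* There is $\kappa>0$ such that, for $(t,z)\in\overline{\mathcal C}$ near $\mathcal K$ and small $R$,
$$\sup_{[t,t+R^2]\times B_R(z)}U\ge\kappa R^2 .\tag{7}$$
By continuity we may take $(t,z)\in\mathcal C$. For small $\kappa$, the function $f(t',z')=U(t',z')-\kappa(|z'-z|^2+t'-t)$ satisfies $\mathcal Lf\ge0$ in $\mathcal C$. It is positive at $(t,z)$ and nonpositive on $\mathcal S$. By the maximum principle it is positive somewhere on the lateral or terminal boundary of the cylinder, which gives (7).

*Wedges.* The wedge at $(t,z)$ is the part of
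$$\{(t+u,\ z+uv+lw):\ u,l\ge0,\ |w-m|\le\alpha\}$$
within a small fixed distance of $(t,z)$. On it, $U\le U(t,z)$.

Suppose that $U(t,z)\le\delta^2$ near $\mathcal K$, with $\delta$ small. Put $R=2\delta/\sqrt\kappa$ and $z'=z+2Rm/\alpha$. The cylinder $[t,t+R^2]\times B_R(z')$ lies in the wedge, so (7) forces $U(t,z')=0$. Hence
$$U(t,z)\le\delta^2\ \Longrightarrow\ \mathcal S\text{ contains a wedge at }(t,z')\text{ with }|z'-z|\le C\delta .\tag{8}$$

**Lemma 1.** *Let $\tau^\varepsilon$ be $(\mathcal F_t)$-stopping times with $E\,\mathrm{Reg}(\tau^\varepsilon)=O(\varepsilon)$. Then $(\tau^\varepsilon-\tau^*)/\varepsilon$ is tight on $\mathcal A$, and $\tau^\varepsilon\to T$ in probability off $\mathcal A$.*

*Proof.* On $\{\tau^\varepsilon<\tau^*\}$ we have $U(\tau^\varepsilon,Z_{\tau^\varepsilon})\le M\varepsilon$ outside an event of probability $C/M$. Since $U(t,Z_t)$ is continuous and positive before $\tau^*$, it follows that $(\tau^*-\tau^\varepsilon)_+\to0$ in probability. This proves the second claim. On $\mathcal A$, it also places the early stopping point near $\mathcal K$.

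Now apply (8) and the strong Markov property. After parabolic rescaling, $Z$ converges to a nondegenerate Brownian motion, uniformly over starting points near $\mathcal K$. Brownian motion almost surely hits every translate of an open cone. Thus $(\tau^*-\tau^\varepsilon)_+/\varepsilon$ is tight on $\mathcal A$.

On $\{\tau^\varepsilon>\tau^*+L\varepsilon\}$ the regret is at least $cL\varepsilon\chi$, where $\chi$ is the fraction of $[\tau^*,\tau^*+L\varepsilon]$ spent in the wedge at $(\tau^*,Z^*)$. As $\varepsilon\to0$, $\chi$ converges in law to the fraction of $[0,1]$ that a Brownian motion spends in a cone whose apex is its starting point. This limit is almost surely positive, and its law does not depend on $L$. Markov's inequality completes the proof. ∎

*Step 1: the derivatives converge along the path.* Put $\mathcal J=(D^2U,\partial_tU)$, and differentiate $\mathcal LU=H$. On the part of $\mathcal C$ in any compact subset of $(0,T)\times\mathbb R^d$, ellipticity and the boundedness of $\mathcal J$ give
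$$|\mathcal L\mathcal J|\le C(1+|D^3U|),\qquad \mathcal L|D^2U|^2\ge c|D^3U|^2-C .$$
After localization, the second inequality and Itô's formula give $E\int^{\tau^*}|D^3U|^2dt<\infty$. By the first inequality, the bounded process $\mathcal J(t,Z_t)$ then has a drift of integrable variation. The martingale convergence theorem shows that it converges as $t\uparrow\tau^*$, almost surely on $\mathcal A$.

Let $T_\delta$ be the first time at which $U(t,Z_t)\le\delta^2$, truncated at $T$. Then $T_\delta\uparrow\tau^*$ and $\mathrm{Reg}(T_\delta)\le\delta^2$. Set
$$\omega(t,z)=E_{t,z}\Big[1\wedge\sup_{t\le s<\tau^*}|\mathcal J(s,Z_s)-\mathcal J(t,z)|\Big].$$
By Lemma 1, the strong Markov property and dominated convergence, $\omega(T_\delta,Z_{T_\delta})\to0$ in probability on the event that $(T_\delta,Z_{T_\delta})$ is near $\mathcal K$.

*Step 2: the blow-up limit.* Take any points $(t_i,z_i)\in\mathcal C$ near $\mathcal K$ with $\delta_i^2=U(t_i,z_i)\to0$ and $\omega(t_i,z_i)\to0$. The functions
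$$u_i(s,w)=\delta_i^{-2}U(t_i+\delta_i^2s,\ z_i+\delta_iw)$$
are nonnegative, equal one at the origin, and have bounded $\partial_su_i$ and $D^2u_i$. Along a subsequence they converge locally uniformly, with their gradients, to a function $u$. By interior estimates, the convergence is smooth on $\{u>0\}$. There $\partial_su+\frac12\operatorname{tr}(a_0D^2u)=H_0>0$, with constant $a_0$ and $H_0$. The rescaled diffusions converge to a Brownian motion $B$ with covariance $a_0$. Let
$$\varphi(s,w)=1+2\nu_0\cdot w+\tfrac12w^\top Qw+q_0s$$
be the parabolic Taylor polynomial of $u$ at the origin.

Consider a point reached from the origin by a continuous curve $s\mapsto(s,w(s))$ in $\{u>0\}$. The rescaled diffusions follow any fixed thin tube about this curve with probability bounded away from zero. Since $\omega(t_i,z_i)\to0$, we obtain $D^2u=Q$ and $\partial_su=q_0$ at that point. The reachable points with $s>0$ form an open set. Integrating along the curves shows that $u=\varphi$ on it.

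By (8), the first zero $s^*$ of $u(s,B_s)$ is almost surely finite. Both $u$ and $\nabla u$ vanish there, so
$$\varphi(s^*,B_{s^*})=0,\qquad 2\nu_0+QB_{s^*}=0 .$$
Brownian motion does not hit affine subspaces of codimension two at positive times, so $\operatorname{rank}Q\le1$. If $Q=0$, then $\nu_0=0$ and $q_0=H_0$, so $\varphi$ has no zero with $s\ge0$. Hence $Q$ has rank one.

It follows that $B_{s^*}$ lies in a fixed hyperplane, on which $\varphi=\text{const}+q_0s$. If $q_0\ne0$, then $s^*$ is deterministic. This is impossible, since $B$ has a density at each positive time. Therefore $q_0=0$ and
$$\varphi=(1+\nu_0\cdot w)^2,\qquad Q=2\nu_0\nu_0^\top,\qquad \nu_0^\top a_0\nu_0=H_0 .$$

Along any forward curve in $\{1+\nu_0\cdot w>0\}$, we have $u=\varphi>0$ up to the first zero of $u$, so there is no such zero. Thus $u=\varphi$ on this half-space for $s\ge0$. Monotonicity gives $\nu_0\cdot m\le-\alpha|\nu_0|$. Moving from the hyperplane in the direction $m$ now shows that $u$ vanishes on the other side. Consequently
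$$u(s,w)=(1+\nu_0\cdot w)_+^2,\qquad s\ge0 .\tag{9}$$

*Step 3: recentering.* Put $\nu_\delta=\nabla\sqrt U(T_\delta,Z_{T_\delta})$. By Steps 1 and 2, $2\nu_\delta\nu_\delta^\top$ converges in probability on $\mathcal A$ to $\lim_{t\uparrow\tau^*}D^2U$. The inequality $\nu_\delta\cdot m\le-\alpha|\nu_\delta|$ fixes the sign, so $\nu_\delta$ has a limit $\nu$ with the two stated properties. Also, $U$ rescaled at $(T_\delta,Z_{T_\delta})$ converges in probability to (9) with $\nu_0=\nu$.

Let $(s_\delta,w_\delta)$ be the exercise point in these rescaled coordinates. It is tight, by Lemma 1 and the tightness of the rescaled path. Since $U$ vanishes there, $(1+\nu\cdot w_\delta)_+=o_P(1)$. By (7), also $(1+\nu\cdot w_\delta)_-=o_P(1)$. The path must therefore travel a distance bounded below, so $s_\delta$ is bounded away from zero in probability.

Take $\delta=M\sqrt\varepsilon$. For large $M$, with probability close to one, $T_\delta<\tau^*-L\varepsilon$. Translating (9) to the exercise point gives (3). ∎

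We record two consequences, valid on $\mathcal A$ for fixed $L$ and $\eta>0$. The first follows from (3) and (7), and the second from Step 3.

**(F1)** Outside an event of vanishing probability, the points of the window in (3) lie in $\mathcal C$ if $\nu\cdot w\ge\eta$, and in $\mathcal S$ if $\nu\cdot w\le-\eta$.

**(F2)** $\sup_{|s|\le L}|Z_{\tau^*+\varepsilon s}-Z^*|/\sqrt\varepsilon$ is tight.

### VII-B Proof for Theorem 2

We first bound the time that the plug-in rule spends in $\mathcal S$.

**Lemma 2.** $\big\|\int_0^{\hat\tau}(1+|e_t|^2)1_{\mathcal S}(t,Z_t)\,dt\big\|_2\le C\varepsilon$.

*Proof.* For $M\ge1$, call step $k$ *$M$-close* if $t_k<\hat\tau$ and $\mathcal S$ contains a point $(t',z')$ with $t_k\le t'<t_{k+1}$ and $|z'-\hat Z_k|\le M\sqrt\varepsilon$. This event is in $\mathcal G_k$. Since $(t_k,\hat Z_k)\in\mathcal C$, we may take $(t',z')\in\Gamma$. Let $N_M$ be $\Delta$ times the number of $M$-close steps. We claim that
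$$\|N_M\|_4\le CM^2\varepsilon .\tag{10}$$

Put $I_k=E[\Xi^*+\mathcal M_2\mid\mathcal G_k]$. By Doob's inequality, every moment of $I^*=\max_kI_k$ is bounded uniformly in $\varepsilon$. Fix $I\ge1$, and let $u$ be $C_1I^{d+2}M^2\varepsilon$ rounded up to a multiple of $\Delta$. Suppose first that $u\le I^{-d-5}/C_1$, where $C_1$ is a large constant.

Consider an $M$-close step with $I_k\le I$ and $t_k+u<T$. With conditional probability at least $1/2$, both $\Xi(Z_{t_k})$ and $|e_{t_k}|^2$ are at most $4I$. In that case, with $R=\sqrt{u/I}$, Assumption 1(b) at $(t',z')$ supplies a ball of radius $\alpha R$ that lies in $\mathcal S$ at time $t_k+u$ and is within distance $4R$ of $Z_{t_k}$. We use three estimates.

- A Gaussian step from $Z_{t_k}$ with covariance $u\,a(t_k,Z_{t_k})$ lands in the concentric ball of radius $\alpha R/3$ with probability at least $cI^{-d}$.
- The true increment differs from this Gaussian step by more than $\alpha R/3$ with probability at most $CI^5u$. Indeed, $Z$ leaves the unit ball about $Z_{t_k}$ with probability at most $CI^2u$, and the difference stopped at that exit has second moment at most $CI^4u^2$.
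- The estimation error at $t_k+u$ exceeds $\alpha R/3$ with $\mathcal G_k$-conditional probability at most $CI^2\varepsilon/u$.

For $C_1$ large, these give
$$\mathbb P(\hat\tau\le t_k+u\mid\mathcal G_k)\ge cI^{-d}.$$
The same bound is trivial if $t_k+u\ge T$.

Select such steps successively, each as early as possible and at least $u$ after the previous one. Their number is dominated by a geometric variable with parameter $cI^{-d}$. Hence $\|N_M1_{\{I^*\le I\}}\|_8\le CI^du$. If instead $u>I^{-d-5}/C_1$, use $N_M\le T\le CI^{d+5}u$. In both cases,
$$\|N_M1_{\{I^*\le I\}}\|_8\le CI^{2d+7}M^2\varepsilon .$$
Summing over dyadic ranges of $I^*$ with Hölder's inequality proves (10).

Let $O_j$ be the time before $\hat\tau$ spent in $\mathcal S$ with $2^{j-1}<|e_t|\le2^j$, or with $|e_t|\le1$ when $j=0$. Then $O_j\le N_{2^j}$. Conditioning on $\mathcal G_k$ in each step gives
$$EO_j\le C_p2^{-pj}E[(1+\mathcal M_p)N_{2^j}]\le C_p2^{(2-p)j}\varepsilon .$$
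With $p=15$, we get $\|O_j\|_2\le\|O_j\|_1^{1/3}\|O_j\|_4^{2/3}\le C8^{-j}\varepsilon$. Multiply by $1+4^j$ and sum. ∎

At any admissible time $\tau$, we have $E[|e_\tau|^p;\tau<T]\le E\mathcal M_p$. By Assumption 3, $\varepsilon^{-1}U(\hat\tau,Z_{\hat\tau})1_{\{\hat\tau<T\}}$ is therefore bounded in $L^{q'}$ for some $q'\in(1,2]$. Together with Lemma 2, this shows that $E\,\mathrm{Reg}(\hat\tau)=O(\varepsilon)$. It thus suffices to consider admissible $\tau=\tau^\varepsilon$ with $E\,\mathrm{Reg}(\tau)=O(\varepsilon)$.

*Step 1: the regret is a square.* Fix $L$, and put
$$\rho=(\tau\vee\tau^*)\wedge(\tau^*+L\varepsilon),\qquad \ell_t=\nu^\top\sigma(\tau^*,Z^*)(W_t-W_{\tau^*})/\sqrt\varepsilon\quad(t\ge\tau^*).$$
On $\mathcal A$, given $\mathcal F_{\tau^*}$, the process $\ell$ is a Brownian motion with variance rate $H^*/\varepsilon$, where $H^*=H(\tau^*,Z^*)$. Moreover, $\ell_t=\nu\cdot(Z_t-Z^*)/\sqrt\varepsilon+o_P(1)$ uniformly on $[\tau^*,\rho]$. Itô's formula, (F1), (F2) and bounded convergence give
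$$E(\ell_\rho)_-^2=\frac1\varepsilon E\int_{\tau^*}^\rho H^*1_{\{\ell_t<0\}}dt=\frac1\varepsilon E\int_{\tau^*}^\rho H1_{\mathcal S}\,dt+o(1).$$
Here we used that Brownian motion spends zero time at the origin. Setting
$$\Psi=\varepsilon^{-1}U(\tau,Z_\tau)1_{\{\tau<T\}}+(\ell_\rho)_-^2 ,$$
we obtain
$$\frac1\varepsilon E\,\mathrm{Reg}(\tau)=E\Psi+\frac1\varepsilon E\int_\rho^{\tau\vee\rho}H1_{\mathcal S}\,dt+o(1).\tag{11}$$

Let $\mathcal A_L=\mathcal A\cap\{|\tau-\tau^*|\le L\varepsilon\}$. By Lemma 1, $\limsup_\varepsilon\mathbb P(\mathcal A\setminus\mathcal A_L)\to0$ as $L\to\infty$. Write $\hat Z_\tau$ for the estimate at time $\tau$, and put $\zeta=\nu\cdot(\hat Z_\tau-Z^*)/\sqrt\varepsilon$.

On $\mathcal A_L$, the first term of $\Psi$ is $(\zeta+\nu\cdot e_\tau)_+^2+o_P(1)$, by (3). The second is $(\zeta+\nu\cdot e_\tau)_-^2+o_P(1)$. Indeed, $\rho=\tau$ when $\tau\ge\tau^*$, while for $\tau<\tau^*$ both expressions are negligible by (F1). Hence
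$$\Psi=(\zeta+\nu\cdot e_\tau)^2+o_P(1)\quad\text{on }\mathcal A_L .\tag{12}$$

*Step 2: the coefficients are asymptotically observable.* The function
$$w\mapsto\varepsilon^{-1}U(\tau,\hat Z_\tau+\sqrt\varepsilon w)$$
is $\mathcal G_\tau$-measurable. On $\mathcal A$ it equals $(\zeta+\nu\cdot w)_+^2+o_P(1)$, locally uniformly in $w$.

Fix a metric for locally uniform convergence. From a countable dense set, choose measurably a pair $(\hat\zeta,\hat\nu)$ such that the distance from $(\hat\zeta+\hat\nu\cdot w)_+^2$ to this function is within $\varepsilon$ of the infimum. The parametrization has a continuous inverse where $\nu\neq0$, and $(\zeta,\nu)$ is tight in $\mathbb R\times(\mathbb R^d\setminus\{0\})$ on $\mathcal A$. Therefore $(\hat\zeta,\hat\nu)-(\zeta,\nu)=o_P(1)$ on $\mathcal A$.

For $\eta>0$, put
$$F=\{\eta\le\tau\le T-\eta,\ |\hat\zeta|+|\hat\nu|\le1/\eta\}\in\mathcal G_\tau,\qquad \Phi=(\hat\zeta+\hat\nu\cdot e_\tau)^21_F .$$
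By Lemma 1 and tightness, $\mathbb P(F\setminus\mathcal A)\to0$, and $\limsup_\varepsilon\mathbb P(\mathcal A\setminus F)\to0$ as $\eta\to0$. For fixed $\eta$, $\Phi$ is bounded in every $L^p$. Assumption 2(b) gives
$$E[\Phi\mid\mathcal G_\tau]=\big(\zeta^2+\nu^\top P(\tau^*,Z^*)\nu\big)1_{F\cap\mathcal A}+o_P(1).\tag{13}$$

*Step 3: the lower bound on the regret.* The integral in (11) is nonnegative. By (12), $(\Phi-\Psi)_+=o_P(1)$ outside $F\setminus\mathcal A_L$. Since $\Phi$ is uniformly integrable, letting $\varepsilon\to0$ and then $L\to\infty$ yields
$$\liminf\varepsilon^{-1}E\,\mathrm{Reg}(\tau)\ge\liminf E\Phi .$$
By (13), for every $M$ the right side is at least
$$E[(\nu^\top P\nu)\wedge M]-M\limsup\mathbb P(\mathcal A\setminus F).$$
Let $\eta\to0$ and then $M\to\infty$. Applying the result to $\varepsilon^2$-optimal times gives $\liminf(V-V^\varepsilon)/\varepsilon\ge c^*$. In particular, $c^*<\infty$.

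*Step 4: the plug-in rule.* Now let $\tau=\hat\tau$. We need three facts.

(i) *$\zeta=o_P(1)$ on $\mathcal A$.* The estimate is in $\mathcal S$ at $\hat\tau$ and in $\mathcal C$ one step earlier. Apply (F1) and Assumption 2(c).

(ii) *$\mathbb P(\hat\tau<T,\ \tau^*=T)\to0$.* Let $S_1=\{z:(T,z)\in\overline{\mathcal S}\}$. Let $S_0$ be the set of $z$ for which all points with $t<T$ in some neighborhood of $(T,z)$ belong to $\mathcal S$. If $Z_T\in S_0$, then $\tau^*<T$.

If $z\in S_1\setminus S_0$, then $(T,z)\in\overline\Gamma$, and Assumption 1(b) shows that $S_0$ contains a truncated open cone with apex $z$. Thus $S_1\setminus S_0$ contains none of its density points and is Lebesgue null. Since $Z_T$ has a density, the graph of $Z$ is almost surely at positive distance from $\mathcal S$ on $\{\tau^*=T\}$. The estimation error at $\hat\tau<T$ is $o_P(1)$, which proves (ii).

(iii) *$\limsup_\varepsilon E(\ell_\rho)_-^4\le C$, with $C$ independent of $L$.* For $t\in[\tau^*,\rho)$, the current estimate is in $\mathcal C$. Hence (F1) and (F2) give, uniformly in such $t$,
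$$(\ell_t)_-\le|\nu|\,|e_t|\,1_{\mathcal S}(t,Z_t)+o_P(1).$$
For fixed $L$, $\sup_{[\tau^*,\rho]}\ell_t^2$ is uniformly integrable. Also $|\nu|^2\le C\Xi^*$. By Itô's formula and Lemma 2,
$$E(\ell_\rho)_-^4=\frac6\varepsilon E\int_{\tau^*}^\rho H^*(\ell_t)_-^2dt\le\frac C\varepsilon E\Big[\Xi^*\int_0^{\hat\tau}|e_t|^21_{\mathcal S}\,dt\Big]+o(1)\le C+o(1).$$

It follows that $\limsup_\varepsilon\|\Psi\|_{q'}$ is bounded independently of $L$. By (12) and (ii), $(\Psi-\Phi)_+=o_P(1)$ outside $\mathcal A\setminus(\mathcal A_L\cap F)$. By Lemma 2, the integral term in (11) is at most $C\,\mathbb P(\mathcal A\setminus\mathcal A_L)^{1/2}$. Finally, (i), (13) and uniform integrability give $\limsup E\Phi\le c^*$.

Letting $L\to\infty$ and $\eta\to0$, we obtain $\limsup\varepsilon^{-1}E\,\mathrm{Reg}(\hat\tau)\le c^*$. With Step 3, this proves both expansions. The second expression in (4) follows from $\nu^\top a\nu=H$. ∎

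### VII-C Proof for Theorem 3

The process $e^{-rt+Y_t}$ is a martingale, as one sees by conditioning on $X$. Since the price is observed, exercise out of the money can always be replaced by waiting until $T$. We may therefore use the reward $e^{-rt}(K-e^y)$ before maturity. This gives
$$\Pi=K-e^{Y_0}+V,\qquad \Pi^\Delta=K-e^{Y_0}+V^\varepsilon .$$
For the relaxations in Corollary 2, restoring the positive part can only raise the value, which remains at most $\Pi$.

We verify Assumptions 1–3 with $\hat Z_k=(Y_{t_k},\hat X_k)$ and $P=\operatorname{diag}(0,\gamma/\sqrt2)$. Formula (4) then gives the stated constant, and it remains to show that it is positive.

*Step 1: Assumption 1.* Let $\pi(s,y,x)$ be the full-information put price with time $s$ to maturity, so that
$$U=e^{-rt}\big(\pi(T-t,y,x)-K+e^y\big).$$
The payoff is bounded and $K$-Lipschitz in $y$, and $E\sup_t|\partial_xY_t|\le Ce^{2|x|}$. Hence $\pi$ is continuous and $|\pi_x|\le Ce^{2|x|}$. Part (a) holds with $\Xi=Ce^{2|x|}$.

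The function $U$ is nondecreasing in $y$, by (1). It is nonincreasing in $t$, because $\pi$ increases with maturity.

Furthermore, $\pi$ is convex in $e^y$ and nondecreasing in $x$ (compare [17]). Given $\widetilde W$, a transition multiplies the discounted price by a mean-one lognormal variable. Both its log-variance and the next value of $X$ increase with $x$. The two properties are therefore preserved by each step of the Bermudan recursion, and they pass to the American limit. Part (b) holds with $v=0$, $m=-(1,1)/\sqrt2$ and $\alpha=1/2$.

*Step 2: Assumption 2.* In this step, $O(\cdot)$ refers to every $L^p$ norm, uniformly in $k$. Put $A_j=\int_{t_{j-1}}^{t_j}e^{2X_s}ds$. Then $R_j=\sqrt{A_j}\,\xi_j-A_j/2$, where the $\xi_j$ are independent standard Gaussians, independent of $X$. Fix $t=t_k$, and set
$$P_\varepsilon=\frac{\gamma^2}\beta=\frac{\beta\Delta}2=\frac{\gamma\varepsilon}{\sqrt2},\qquad h(s)=e^{-\beta(t-s)},$$
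$$L_k=\gamma\int_0^th\,d\widetilde W-P_\varepsilon\sum_{j\le k}h(t_j)(\xi_j^2-1)=O(\sqrt\varepsilon).$$

We first linearize the estimator. The weights in (6) are $h(0)$ and
$$w_j=h(t_j)-h(t_{j-1})=2P_\varepsilon h(t_j)(1+O(\varepsilon)),$$
and they sum to one. Also
$$e^{-2X_t}R_j^2/\Delta=\xi_j^2\big(1+2(X_{t_j}-X_t)\big)+O(\varepsilon+t-t_j).$$
We have $h(0)t+\sum_jw_j(t-t_j)\le C\varepsilon$. Conditioning on $X$ shows that $\sum_jw_j(X_{t_j}-X_t)(\xi_j^2-1)=O(\varepsilon)$. Integration by parts gives
$$h(0)(X_0-X_t)+\sum_jw_j(X_{t_j}-X_t)=-\gamma\int_0^th\,d\widetilde W+O(\varepsilon).$$
Together these yield
$$\hat v_ke^{-2X_t}=1-2L_k+O(\varepsilon).\tag{14}$$

The left side of (14) leaves $[\frac12,\frac32]$ with probability smaller than any power of $\varepsilon$. Its logarithm is $O(\log(1/\varepsilon))$, since $\hat v_k\ge w_kR_k^2/\Delta$. Taking logarithms therefore gives
$$X_t-\hat X_k=L_k+O(\varepsilon).\tag{15}$$

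Next we derive an identity for conditional moments. For a deterministic smooth function $f$, put $\bar f_j=A_j^{-1}\int_{t_{j-1}}^{t_j}fe^{2X_s}ds$ and
$$\mathcal D_k(f)=\frac1\gamma\int_0^t(f'+\lambda f)\,d\widetilde W-\sum_{j\le k}\bar f_j\big(\xi_j^2-1-\xi_j\sqrt{A_j}\big).$$
If $f(0)=0$, then for every polynomial $\psi$,
$$E\big[\psi(X_t-\hat X_k)\,\mathcal D_k(f)\mid\mathcal G_k\big]=f(t)\,E\big[\psi'(X_t-\hat X_k)\mid\mathcal G_k\big].\tag{16}$$
To see this, fix the returns. Let $\mathrm{Lik}(X)$ be their Gaussian likelihood and $\mathbb P_X$ the prior law of $X$. The Cameron–Martin formula gives
$$\int\psi(X_t+uf(t)-\hat X_k)\,\mathrm{Lik}(X)\,d\mathbb P_X=\int\psi(X_t-\hat X_k)\,\mathrm{Lik}(X-uf)\,\mathcal E_u\,d\mathbb P_X,$$
where $\mathcal E_u$ is the stochastic exponential of $u\gamma^{-1}\int(f'+\lambda f)\,d\widetilde W$. At $u=0$, the logarithmic derivative of $\mathrm{Lik}(X-uf)$ is
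$$-\sum_j\bar f_j\big(R_j^2/A_j-1-A_j/4\big),$$
which is the second term of $\mathcal D_k(f)$. We may differentiate under the integral, because $A_j$ and $1/A_j$ have all moments. Bayes' formula then gives (16).

Choose $f=h-h(0)\chi$, with $\chi(s)=e^{-\beta s}$. Then $f(0)=0$ and $f(t)=1-e^{-2\beta t}$. The choice of $\beta$ gives $P_\varepsilon\mathcal D_k(h)=L_k+O(\varepsilon)$. The sequence $m_k=P_\varepsilon\mathcal D_k(\chi)/\sqrt\varepsilon$ is an $(\mathcal F_{t_k})$-martingale of size $O(1)$. By (15), the scaled error $\bar e_k=(X_t-\hat X_k)/\sqrt\varepsilon$ satisfies
$$\bar e_k=P_\varepsilon\mathcal D_k(f)/\sqrt\varepsilon+\mathrm{rem}_k,\qquad \mathrm{rem}_k=e^{-\beta t_k}m_k+O(\sqrt\varepsilon).$$

There are $T/\varepsilon^2$ dates, so the maximum over $k$ of an $O(\sqrt\varepsilon)$ term tends to zero in every $L^p$. By Doob's inequality, $\max_k|\mathrm{rem}_k|$ is thus bounded in every $L^p$, and $\max_{t_k\ge\eta}|\mathrm{rem}_k|\to0$ in every $L^p$. Now (16) gives, for $i\ge0$,
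$$E[\bar e_k^{\,i+1}\mid\mathcal G_k]=i\,\frac\gamma{\sqrt2}\big(1-e^{-2\beta t_k}\big)E[\bar e_k^{\,i-1}\mid\mathcal G_k]+E[\bar e_k^{\,i}\,\mathrm{rem}_k\mid\mathcal G_k],\tag{17}$$
where the first term on the right is absent if $i=0$.

For odd $i$, Young's inequality bounds the left side by $C(1+E[\max_j|\mathrm{rem}_j|^{i+1}\mid\mathcal G_k])$. The movement of $Z$ within one step, divided by $\sqrt\varepsilon$, is $O(\sqrt\varepsilon)$. Doob's inequality therefore proves part (a). The cases $i=0,1$ of (17), with the Cauchy–Schwarz and Doob inequalities, prove part (b). Part (c) follows from (14) and
$$|\hat X_{k+1}-\hat X_k|\le\beta\Delta\big(1+R_{k+1}^2/(\Delta\hat v_k)\big).$$

*Step 3: Assumption 3.* The difficulty here is that $D^2U$ is unbounded near maturity. Let $\phi(\cdot;A)$ be the centered Gaussian density with variance $A$. Dynamic programming and the submartingale bound $\pi(u,z)\le E_z(K-e^{-ru+Y_u})_+$ give
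$$\pi(s+u,z)-\pi(s,z)\le E_z\big[(K-e^{-ru+Y_{s+u}})_+-(K-e^{Y_s})_+\big].$$
Given $X$, the right side is a difference of Black–Scholes prices with the same forward. Differentiating in the total variance, with $A=\int_0^se^{2X_u}du$, we obtain
$$\pi_s\le\Theta(s,y,x)\triangleq\frac K2E_{y,x}\big[e^{2X_s}\phi(y-\log K+rs-A/2;\,A)\big]\le Ce^{C|x|}s^{-1/2}.\tag{18}$$

All points of $\mathcal S$ have $y<\log K$, and $U\le K$ for such $y$. We know that $U_y\ge0$ and $U_{yy}-U_y\ge0$. In $\mathcal C\cap\{y<\log K\}$, the equation $\mathcal LU=H$ therefore implies
$$U_{xx}\le C(\Theta+e^{C|x|}).$$
Define $\Theta^*(t,y,x)=\sup_{|x'-x|\le1}\Theta(T-t,y,x')$ if $(t,y,x-1)\in\mathcal S$, and $\Theta^*=0$ otherwise. If $(t,y,x')\in\mathcal S$, then
$$U(t,y,x)\le C\big(\Theta^*(t,y,x)+e^{C|x|}\big)|x-x'|^2 .$$
For $|x-x'|\le1$, this follows from monotonicity and Taylor's formula at the last zero of $U$ between $x'$ and $x$. For $|x-x'|>1$, it follows from $U\le K$. It remains to prove that $\sup_{t<T}\Theta^*(t,Z_t)\in L^q$ for some $q>1$.

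Let $s=T-t$ be small. Suppose that $(t,y,x-1)\in\mathcal S$ and $|x|\le\eta\log(1/s)$, where $\eta\le1/8$. Put $\mu=(\log K-y)/(e^x\sqrt s)$. Outside an event of probability $Ce^{-c/s}$, $X$ moves by at most one in time $s$. For starting points within one of $x$, we then have $e^{-4}\le A/(e^{2x}s)\le e^4$ and $rs+A/2=o(e^x\sqrt s)$. Gaussian estimates give absolute constants $c_1,c_2>0$ with
$$\Theta^*\le1+Ce^xs^{-1/2}e^{-c_1\mu^2},\qquad E_{y,x-1}(e^{Y_s}-K)_+\ge c\,e^x\sqrt s\,e^{-c_2\mu^2}.$$
The last expectation is at most $Cs$, since waiting until $T$ in (1) earns at most $U(t,y,x-1)=0$. Hence $e^{-c_2\mu^2}\le Cs^{1/4}$.

Put $c_0=c_1/(4c_2)$ and $\eta=\min(c_0/4,1/8)$. If $|y-\log K|>s^{1/2-2\eta}$, then $\mu\ge s^{-\eta}$. Therefore
$$\Theta^*\le2+Cs^{-1/2+c_0-\eta}\,1_{\{|y-\log K|\le s^{1/2-2\eta}\}} .$$

The density of $Y_T$ is bounded, and the oscillation of $Y$ on $[T-s,T]$ has all $L^p$ norms of order $\sqrt s$. So $Y$ comes within $s^{1/2-2\eta}$ of $\log K$ on that interval with probability at most $Cs^{1/2-2\eta}$. The event $\sup|X|>\eta\log(1/s)$ has probability smaller than any power of $s$, and on it we use (18). Consequently
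$$\Big\|\sup_{s/2\le T-t\le s}\big(\Theta^*(t,Z_t)-2\big)_+\Big\|_q\le Cs^{-1/2+c_0-\eta+(1/2-2\eta)/q}.$$
As $q\downarrow1$, the exponent tends to $c_0-3\eta>0$. Summing over small dyadic $s$, and using (18) away from maturity, proves Assumption 3.

*Step 4: $c^*>0$.* First, $\mathbb P(\mathcal A)>0$. Exercising at $T/2$ when the price is below $K(1-e^{-rT/2})$ strictly improves on always holding to maturity.

Next put $f=e^{-\lambda t}U_x\ge0$. Differentiating the equation in $\mathcal C$ gives
$$\mathcal Lf=-e^{-\lambda t+2x}(U_{yy}-U_y)\le0,\qquad \mathcal LU_y=0 .$$
Suppose that $f$ vanished at a point of $\mathcal C$. By the strong maximum principle, it would vanish at every point reachable from there by a forward curve in $\mathcal C$. By monotonicity in $y$, these include all later points with $y>\log K$ and $t<T$. Then $\pi$ would be affine in $e^y$ on $(K,\infty)$. This is impossible, because $\pi$ is positive and tends to zero as $y\to\infty$. Thus $f>0$ in $\mathcal C$.

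Fix a point of $\Gamma\cap\{t>0\}$, a compact neighborhood of it, and small $R,\kappa>0$. The set where $U_y+U\ge\kappa R^2$ in this neighborhood is a compact subset of $\mathcal C$. Hence, for large $M$,
$$Mf-U_y-U\ge-\kappa R^2$$
throughout the neighborhood. For $(t',z')\in\mathcal C$ close to the fixed point, consider
$$Mf-U_y-U+\kappa\big(|z-z'|^2+t-t'\big)\quad\text{on }[t',t'+R^2]\times B_R(z').$$
Its image under $\mathcal L$ is at most $-H+C\kappa\le0$ in $\mathcal C$. It is nonnegative on $\mathcal S$ and on the lateral and terminal boundaries of the cylinder. It is therefore nonnegative at $(t',z')$.

This shows that $0\le U_y\le MU_x$ near the fixed point. Since $\nu$ is the limit in probability of $\nabla\sqrt U(T_\delta,Z_{T_\delta})$, we have $0\le\nu_y\le M\nu_x$ on $\mathcal A$, with $M$ depending on the exercise point. As $\nu\neq0$, it follows that $\nu_x>0$ almost surely on $\mathcal A$. Hence $c^*=\frac\gamma{\sqrt2}E\nu_x^2>0$. ∎
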